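\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hidden Costs, Heavy Tails, and the Diamond Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When identical consumers search sequentially among identical sellers whose cost they know, any positive search cost leads to monopoly pricing. We show that hiding the common cost can overturn this Diamond paradox, without shoppers or any other heterogeneity. Consider a duopoly in which the gains from trade $w$ have a smooth positive density, a finite mean and a sufficiently heavy tail, such as a lognormal or Pareto tail. For every small search cost $s$ there is an equilibrium in which sellers keep only a share of order $s/\sqrt{\ln(1/s)}$ of these gains. With a light tail, monopoly pricing remains the only symmetric equilibrium outcome. For densities proportional to $e^{-(1+w)^\gamma}$ the dividing line is exactly $\gamma=1/2$. Cheap search also supports a nearly competitive equilibrium with any fixed number of sellers, if the gains follow a discrete power law with finite mean and prices are quoted in an arbitrarily small currency unit. A public cost benchmark with bounded error restores monopoly pricing. In the duopoly, so does one with Gaussian error of any variance.
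\end{abstract}

\section{Introduction}

Does it help consumers to know what a product costs its sellers? The standard answer under sequential search is yes: sellers exploit buyers who cannot tell a high markup from a high cost \citep{dana,jpw,ddz}. \citet{atayev} reaches the opposite answer under simultaneous search, where uninformed buyers compare more prices on average. He attributes the contrast to the search protocol, because a buyer who fixes her sample in advance cannot react to what prices signal.

This paper keeps Atayev's market, in which all firms are alike and all consumers are alike, and lets consumers search sequentially. This seems the worst possible setting for his conclusion, because it is the setting of the \citet{diamond} paradox. With a known cost, nobody compares prices and every firm charges the monopoly price, however cheap search is.

We find that information asymmetry alone can take this market from monopoly almost to perfect competition. Whether it can do so depends on the upper tail of the gains from trade $w$, the consumers' valuation minus the cost. There are three main results.
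\begin{enumerate}
\item In a duopoly, let $w$ have a finite mean and a positive smooth density whose logarithmic derivative is $O(w^{-1/2})$. For every small search cost $s$ we construct an equilibrium in which nearly all consumers visit both firms. In every state the firms keep a share of order $s/\sqrt{\ln(1/s)}$ of the gains from trade. No out-of-equilibrium beliefs are involved.
\item In a duopoly with $\E e^{w^\gamma}<\infty$ for some $\gamma>1/2$, monopoly pricing is the only symmetric equilibrium outcome, for every $s>0$. So the exponent $1/2$ is critical. Lognormal and Pareto tails can break the paradox, while normal and exponential tails cannot.
\item With any fixed number of firms and cheap search, a nearly competitive equilibrium exists if $w$ is discrete with a finite mean and a power-law tail, and prices are multiples of a currency unit smaller than $s$. The bounds do not depend on that unit.
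\end{enumerate}
The monopoly equilibrium always exists as well. What the asymmetry destroys is its uniqueness.

The mechanism is easiest to see against Diamond's argument, which starts from the best deal in the market. A consumer who finds a deal close to it stops searching, so the firm that offers it can safely offer less. A consumer who does not know the cost, however, may never recognize the best deal. A surprisingly low price is also news that the cost is low, and that the rival may be cheaper still. With a heavy tail this news keeps search worthwhile at every price, and the unraveling never starts.

The results bear on over-the-counter markets, where benchmarks inform customers about dealers' costs. A benchmark may leave a great deal of uncertainty and still thin the tail of customers' beliefs. In our model such a benchmark eliminates every symmetric equilibrium in which customers get any surplus.

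Section \ref{s:lit} reviews related work and Section \ref{s:model} describes the model. Section \ref{s:eq} contains the main results, and Section \ref{s:welfare} their welfare implications. Section \ref{s:ext} treats two extensions and Section \ref{s:con} concludes. The longer proofs are in the appendix.

\section{Related Literature}\label{s:lit}

Our question comes from \citet{atayev}, who adds cost uncertainty to the simultaneous search model of \citet{bj}. There, active search is possible under both information regimes, and the regimes are ranked by Jensen's inequality. Here, active search is possible only when the cost is hidden. Over most of their range, our duopoly price distributions are close to those of Burdett and Judd. The difficulty is that a second visit must be optimal after \emph{each} first price, and not only on average.

Search from an unknown price distribution goes back to \citet{rothschild}. \citet{bg} embed it in a duopoly whose firms have different, correlated costs, and show that more uncertainty can intensify competition when search is cheap. \citet{dana}, \citet{jpw} and \citet{ddz} study a common unknown cost and focus on reservation price equilibria. The paper closest to ours is \citet{jpp}. They show that reservation price equilibria can fail to exist and, in a duopoly with two cost levels, construct equilibria in which consumers randomize between buying and searching. They also find numerically that uncertainty can benefit consumers. We borrow from them the idea of a search probability that varies with the price. All of these common-cost models contain consumers who compare prices for free, as in \citet{stahl}, so the Diamond paradox is absent before uncertainty is introduced.

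Other known escapes from the paradox use unequal costs \citep{reinganum}, several quotes per search \citep{bj}, differentiated products \citep{wolinsky}, a large seller \citep{mt}, or privately known quality \citep{heinsalu}. We know of no earlier result in which uncertainty about a common cost suffices. That an unbounded state can stop backward induction is familiar from the bubble game of \citet{mp}. In our market unboundedness is not enough, and the rate at which the tail decays is decisive.

\section{Model}\label{s:model}

There are $N\ge2$ firms with a common marginal cost $c$, and a unit mass of consumers who each value one unit of the good at $v$. We work with the \emph{state} $w=v-c\ge0$ and call $u=v-p$ the \emph{offer} of a firm that charges $p$. A sale gives $u$ to the consumer and $w-u$ to the firm. The prior of $w$ is common knowledge and has mean $\mu\in(0,\infty)$.

The prior may have unbounded support. For sellers, $c$ is then a cost net of other benefits from the sale. The same model describes dealers who bid for an asset with a common resale value, or employers who bid for labor with a common productivity. There $w$ is the excess of that value over the searcher's reservation value, and lognormal or Pareto priors are standard.

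Firms observe $w$ and simultaneously choose offers in $[0,w]$. Consumers do not observe $w$. They visit firms one at a time in uniformly random order. The first visit is free and each further visit costs $s>0$. Recall is free, so a consumer who stops takes the best offer she has seen, breaking ties evenly. Prices are \emph{continuous} unless we say that there is a \emph{currency unit} $\Delta$. In that case offers lie in $\Gamma=\{0,\Delta,2\Delta,\dots\}$, and we always assume $0<\Delta<s$.

An \emph{equilibrium} is a symmetric perfect Bayesian equilibrium. In each state $w$ in the support of the prior, firms draw offers independently from a distribution $F_w$ concentrated on profit-maximizing offers. After each history a consumer has a belief over these states, given by Bayes' rule where possible. She expects unvisited firms to follow $F_w$, and she searches optimally. We write
\[
x_w(u)=F_w((u,\infty)),\qquad X_w(u)=F_w([u,\infty)),\qquad
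G_w(u)=\int_u^\infty x_w(z)\,dz .
\]
Thus $G_w(u)$ is the gross gain in state $w$ from one more visit, for a consumer whose best offer is $u$. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$.

\section{Equilibrium}\label{s:eq}

In the \emph{Diamond outcome}, with probability one all firms offer $0$ and each consumer visits one firm. We first record Diamond's result in the form that we need.

\begin{proposition}\label{p:diamond}
There is always an equilibrium with the Diamond outcome. If the prior has bounded support, or if consumers observe the cost, every equilibrium has this outcome.
\end{proposition}

\begin{proof}
If all firms offer $0$ in all states, search is useless, and then offering $0$ is optimal. For uniqueness, let $\bar u<\infty$ be the supremum of the supports of the $F_w$, and suppose $\bar u>0$. Whatever she believes, a consumer holding an offer above $\bar u-s$ stops. A firm that makes such an offer therefore sells to all its visitors, whose number is positive and does not depend on its offer. Some optimal offer exceeds $\max\{0,\bar u-s\}$, and lowering it slightly raises profit, a contradiction. With a currency unit, lower $\bar u$ to $\bar u-\Delta$. An observed cost is the case of a degenerate prior.
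\end{proof}

\subsection{Duopoly with a Heavy Tail}

Let $N=2$, and let $b(u)$ be the probability that a consumer whose first offer is $u$ visits the second firm. A firm that offers $u$ has demand $d_w(u)/2$, where
\begin{equation}\label{e:demand}
d_w(u)=1-b(u)x_w(u)+\int_{[0,u)}b\,dF_w .
\end{equation}
The second term counts first visitors who leave for a better offer, and the third counts arrivals from a worse one. Gains and losses from ties cancel.

We assume that $w$ has a positive, continuously differentiable density $h$ on $[0,\infty)$ and that, for some constant $\Lambda$,
\begin{equation}\label{e:heavy}
|h'(w)|\le \frac{\Lambda\,h(w)}{\sqrt{1+w}}\qquad\text{for all }w\ge0 .
\end{equation}
This holds if $w$ is the excess of a lognormal or Pareto variable over a positive threshold in its support, conditional on exceeding it.

\begin{proposition}\label{p:heavy}
Let $N=2$, let prices be continuous, and let the density satisfy \eqref{e:heavy}. There are constants $\bar s,C>0$ such that for every $s<\bar s$ there is an equilibrium with the following properties.
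\begin{itemize}
\item[(i)] Industry profit in each state $w$ is $\theta w$, where
\[
\frac{s}{C\sqrt{\ln(1/s)}}\le\theta\le\frac{Cs}{\sqrt{\ln(1/s)}} .
\]
\item[(ii)] The search probability $b$ rises continuously from $b(0)=1-\theta$ to $1$ on an interval $[0,u_0]$, and equals $1$ beyond it.
\item[(iii)] Offers are atomless in each state $w>0$, and every offer $u>0$ has positive unconditional density.
\end{itemize}
\end{proposition}

The offer distributions are explicit given $b$. With $\beta=b^{-1/2}$,
\begin{equation}\label{e:x}
x_w(u)=\beta(u)\left[\frac1{\beta(0)}-\frac12\int_0^u\phi_w(z)\beta(z)\,dz\right]^+,
\qquad \phi_w(z)=\frac{\theta w}{(w-z)^2},
\end{equation}
for $u<w$, and $x_w(u)=0$ for $u\ge w$.

Part (ii) reverses the usual reservation price rule: only the \emph{highest} prices are ever accepted on the spot. A consumer who sees such a price infers that the cost is probably high and that little can be saved. The few who stop there are captive customers, whom firms in every state are tempted to exploit. This temptation disperses prices in every state, and the dispersion rewards everyone else for searching.

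The size of $\theta$ can be understood as follows. If $b$ were constant, the gain from search at a small offer $u$ would be of order $\theta u\ln(1/s)$. This falls short of $s$ up to an offer $u_0$ of order $s/(\theta\ln(1/s))$. A rising $b$ draws low-cost firms into this range, and a slope of order $s$ restores indifference. The total rise $\theta$ is therefore of order $su_0$, which gives (i).

\subsection{Duopoly with a Light Tail}

The converse needs no density and no restriction on out-of-equilibrium beliefs.

\begin{proposition}\label{p:light}
Let $N=2$ and let prices be continuous. If for some $s>0$ an equilibrium does not have the Diamond outcome, then there is a constant $C$ such that
\begin{equation}\label{e:nec}
\E[w^2;\,w>W]\ge \exp\bigl(-C\sqrt W\ln W\bigr)\qquad\text{for all large }W .
\end{equation}
In particular, if $\E e^{w^\gamma}<\infty$ for some $\gamma>1/2$, then for every $s>0$ every equilibrium has the Diamond outcome.
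\end{proposition}

To see where the square root comes from, consider a consumer with a very good offer $u$ under the strategies \eqref{e:x}. Near the top of their support, offers have density of order $1/(\theta u)$. Suppose she thinks that the top lies about $\delta$ above $u$. Then she finds a better offer with probability of order $\delta/(\theta u)$, and her expected gain is of order $\delta^2/(\theta u)$. For this to cover a fixed search cost, $\delta$ must grow like $\sqrt u$. Since $\delta$ is roughly the inverse hazard rate of the prior, the tail must be about as heavy as $e^{-\sqrt w}$. The proof shows that no other strategies can do much better.

Propositions \ref{p:heavy} and \ref{p:light} together identify the critical exponent.

\begin{corollary}
Let $N=2$, let prices be continuous, and let $h(w)\propto e^{-(1+w)^\gamma}$ with $\gamma>0$. If $\gamma\le1/2$, there are equilibria whose profits vanish as $s\to0$. If $\gamma>1/2$, every equilibrium has the Diamond outcome, for every $s>0$.
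\end{corollary}

\subsection{Any Number of Firms}

With more firms, consumers learn from whole sequences of prices, and we have no explicit solution. We can nevertheless prove existence and bound profits when prices and states are discrete. The tail condition is that, for some $m>0$,
\begin{equation}\label{e:power}
\E[w;\,w\ge3y]\ge m\Pr(w\ge y)\qquad\text{for all }y\ge0 .
\end{equation}
Every power-law tail satisfies it. An example is $\Pr(w=k)\propto k^{-1-\gamma}$ for $k=1,2,\dots$, with any $\gamma>1$.

\begin{proposition}\label{p:N}
Let $N\ge2$, and let $w$ take countably many values and satisfy \eqref{e:power}. There are constants $\bar s,C>0$, depending only on $N$, $m$ and $\mu$, such that for every $s<\bar s$ and every currency unit $\Delta<s$ there is an equilibrium in which
\begin{itemize}
\item[(i)] after every first offer, consumers search again with probability at least $1-Cs^{1/3}$, and
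\item[(ii)] expected industry profit is at most $C\sqrt s$.
\end{itemize}
\end{proposition}

A direct fixed-point argument might return the Diamond outcome. We therefore force consumers to make a second visit with probability at least $3/4$, and then show that this constraint never binds. If some first offer were accepted too often, firms in much better states would earn large profits. They could do so only by selling to consumers who stop while far better offers remain. Under \eqref{e:power} such states are likely enough to make stopping a mistake.

\section{Welfare Analysis}\label{s:welfare}

Every consumer buys, so total surplus is $\mu$ minus search costs, and these are at most $(N-1)s$. Propositions \ref{p:diamond}, \ref{p:heavy} and \ref{p:N} thus give the following comparison.

\begin{corollary}\label{c:welfare}
Under the assumptions of Proposition \ref{p:heavy} or \ref{p:N}, compare the equilibrium found there with any equilibrium under an observed cost. As $s\to0$,
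\begin{itemize}
\item[(i)] the share of consumers who compare prices tends to $1$, against $0$;
\item[(ii)] expected consumer surplus tends to $\mu$, against $0$;
\item[(iii)] expected industry profit tends to $0$, against $\mu$; and
\item[(iv)] total surplus is lower, by at most $(N-1)s$.
\end{itemize}
\end{corollary}

These are the four rankings that \citet{atayev} obtains for simultaneous search. In his comparison both regimes become competitive as $s\to0$, so the effect of information vanishes. Here it tends to the entire gains from trade.

Next consider a \emph{benchmark}, that is, a public signal $w+\varepsilon$ released before firms set prices, with an error $\varepsilon$ independent of $w$.

\begin{corollary}
For every prior and every $s>0$, every equilibrium has the Diamond outcome if the benchmark's error is bounded. In a duopoly with continuous prices, the same holds if the error is Gaussian, whatever its variance.
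\end{corollary}

\begin{proof}
After each signal the game is our model with the posterior as its prior. A bounded error gives a bounded posterior, and Proposition \ref{p:diamond} applies. A Gaussian error gives a posterior with $\E e^w<\infty$, and Proposition \ref{p:light} applies.
\end{proof}

Thus duopolists in the equilibrium of Proposition \ref{p:heavy} can secure monopoly profits by committing to publish an arbitrarily noisy Gaussian benchmark.

\section{Extensions}\label{s:ext}

\subsection{A Costly First Visit}

Suppose that the first visit also costs $s$. For small $s$, consumer surplus in Corollary \ref{c:welfare} exceeds $s$. All consumers then enter, and our equilibria survive. With an observed cost, any positive amount of entry leads to monopoly pricing, so nobody enters. In these equilibria, hiding the cost therefore benefits both sides of the market.

\subsection{A Truncated Prior}

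By Proposition \ref{p:diamond}, our exact equilibria need unbounded support. They survive truncation as approximate equilibria. Condition the prior on $w\le W$ and keep all strategies. Firms still optimize exactly. A change of search strategy alters a consumer's payoff in state $w$ by at most $w+(N-1)s$, and under the full prior no change is profitable. Her ex ante gain from any deviation is therefore at most
\[
\E[w+(N-1)s;\,w>W]\big/\Pr(w\le W),
\]
which tends to zero as $W\to\infty$.

\section{Conclusion}\label{s:con}

When the gains from trade have a heavy enough tail, consumers' ignorance of a common cost can sustain nearly competitive prices in a market that would otherwise be monopolistic. For a duopoly we have identified the critical tail exponent. For three or more firms, we leave open both the critical tail and exact existence with continuous prices.

\appendix
\numberwithin{equation}{section}
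\section{Proofs}

\subsection{Proof of Proposition \ref{p:heavy}}

Put $L=\ln(1/s)$ and take $s$ small. The letter $C$ denotes positive constants that depend only on $h$, and $f\asymp g$ means $g/C\le f\le Cg$. By \eqref{e:heavy}, $h$ is bounded and $\int w|h'|\,dw\le\Lambda\mu$. Fix $\hat u\in(0,1/2]$ such that $w|h'(w)|\le h(w)/4$ on $[0,2\hat u]$.

\paragraph{Step 1: candidates.}
A candidate is a pair $(\theta,\beta)$ with
\[
\theta\in\Theta=[sL^{-3/4},sL^{-1/4}],\qquad \beta(u)=\exp\int_u^\infty\alpha(z)\,dz,
\]
where $\alpha$ is measurable, vanishes beyond $\hat u$, and satisfies $0\le\alpha(z)\le Ks(1+|\ln z|)$. The constant $K$ is chosen in Step 3. For any fixed $K$ we have $1\le\beta\le1.1$ once $s$ is small. The estimates in Steps 1 and 2 use only this bound, so their constants do not depend on $K$.

Define $x_w$ by \eqref{e:x}. For $w>0$ it falls continuously from $1$ to $0$, reaching $0$ below $w$. Where it is positive, the density of offers is
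\begin{equation}\label{e:dens}
f_w=-x_w'=\alpha x_w+\tfrac12\beta^2\phi_w .
\end{equation}
For $u>0$ the bracket in \eqref{e:x} is strictly increasing in $w$. Hence $x_w(u)$ and $G_w(u)$ are nondecreasing in $w$, and $x_w(u)>0$ exactly when $w$ exceeds a cutoff $\omega(u)$. Since $\int_0^u\phi_w=\theta u/(w-u)$,
\begin{equation}\label{e:cut}
\tfrac12\theta u\le\omega(u)-u\le\theta u,\qquad
x_w(u)\ge\tfrac13\ \text{ if } w-u\ge\theta u .
\end{equation}
Integrating the last bound up to $w/(1+\theta)$ gives the second part of
\begin{equation}\label{e:Gb}
G_w(u)\le (w-u)^+,\qquad G_w(u)\ge\tfrac17(w-u)\ \text{ if }w-u\ge2\theta u .
\end{equation}
For $u>0$ define the continuous functions
\begin{gather*}
P(u)=\int_{\omega(u)}^\infty h(w)\phi_w(u)G_w(u)\,dw,\qquad
Q(u)=\int_{\omega(u)}^\infty h(w)\phi_w(u)\,dw,\\
J=P-sQ,\qquad I(u)=\int_{\omega(u)}^\infty h(w)x_w(u)\bigl(G_w(u)-s\bigr)\,dw .
\end{gather*}
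By Bayes' rule and \eqref{e:dens}, the net gain from search at $u$ has the sign of
\begin{equation}\label{e:net}
\int h(w)f_w(u)\bigl(G_w(u)-s\bigr)\,dw=\alpha(u) I(u)+\tfrac12\beta(u)^2J(u).
\end{equation}

\paragraph{Step 2: estimates for $0<u\le1$.}
Write $t=w-u$, so that $\phi_w(u)=\theta u/t^2+\theta/t$. Note that $\ln(1/\theta)\asymp L$ and that
\[
\int_{\theta u/2}^\infty \frac{h(u+t)}{t}\,dt\le C(L+|\ln u|).
\]
With \eqref{e:cut} and \eqref{e:Gb}, this gives the upper bounds in
\begin{equation}\label{e:est}
\frac1C\le Q\le C(1+\theta|\ln u|),\qquad
\frac{\theta uL}{C}\le P\le C\theta(1+uL),\qquad
\frac1C\le I\le\mu .
\end{equation}
For the lower bound on $Q$, integrate over $t\in[\theta u,2\theta u]$. For that on $P$, integrate over $t\in[2\theta u,u]$. Finally, $I\ge\Pr(w\ge2)/21-s$.

Let $\ell=s/(\theta L)\in[L^{-3/4},L^{-1/4}]$. Since $\theta=o(s)$, \eqref{e:est} yields a constant $C_1$ such that
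\begin{equation}\label{e:sign}
J\le-s/C_1\ \text{ on }(0,\ell/C_1],\qquad J>0\ \text{ on }[C_1\ell,1].
\end{equation}
For small $s$ we have $C_1\ell<\hat u$.

\paragraph{Step 3: a fixed point.}
Given a candidate, put
\[
\tilde\alpha=\frac{\beta^2\max\{-J,0\}}{2I}\ \text{ on }(0,\hat u],\qquad \tilde\alpha=0\ \text{ beyond }\hat u .
\]
By \eqref{e:est}, $\tilde\alpha(u)\le Cs(1+\theta|\ln u|)$, and we take this $C$ as $K$. Let $\tilde\beta(u)=\exp\int_u^\infty\tilde\alpha$, and let $\tilde\theta$ be the point of $\Theta$ closest to $1-\tilde\beta(0)^{-2}$. Then $(\tilde\theta,\tilde\beta)$ is a candidate.

By the Arzel\`a--Ascoli theorem, the pairs $(\theta,\ln\beta)$ form a compact convex subset of $\mathbb R\times C[0,\hat u]$. For fixed $u>0$, dominated convergence shows that $I(u)$ and $J(u)$ are continuous in the candidate. A second application shows that $(\tilde\theta,\ln\tilde\beta)$ is too. Schauder's theorem gives a fixed point.

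By \eqref{e:est} and \eqref{e:sign},
\[
1-\tilde\beta(0)^{-2}\asymp\int_0^{\hat u}\tilde\alpha\asymp s\ell=\frac{s^2}{\theta L}.
\]
The left side exceeds $\theta$ when $\theta$ is the lower end of $\Theta$, and is below $\theta$ at the upper end. So at the fixed point $\theta$ is interior, and
\begin{equation}\label{e:theta}
\theta=1-\beta(0)^{-2},\qquad \theta\asymp s/\sqrt L .
\end{equation}
We use this fixed point from now on. We may take $\alpha=\tilde\alpha$, which is continuous on $(0,\infty)$ and satisfies $z\alpha(z)\le Ks$.

\paragraph{Step 4: $J$ changes sign once on $(0,1]$.}
Let $u\le\hat u$. Substituting $w=u/r$ and writing $r^*=u/\omega(u)$,
\[
P(u)=\theta\int_0^1\frac{h(u/r)\,G_{u/r}(u)}{r(1-r)^2}\,dr,\qquad
Q(u)=\theta\int_0^{r^*}\frac{h(u/r)}{r(1-r)^2}\,dr .
\]
Also $x_w(wr)=\beta(wr)[1/\beta(0)-Y(wr,r)]^+$, where
\[
Y(u,r)=\frac\theta2\int_0^r\frac{\beta(ut/r)}{(1-t)^2}\,dt .
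\]
For fixed $r$, the bracket is nondecreasing in $w$, and so is $w^{Ks}\beta(wr)$. Since $G_w(wr)=w\int_r^1x_w(wt)\,dt$, it follows that $G_w(wr)/w^{1-Ks}$ is nondecreasing in $w$.

Let a dot denote the lower right derivative with respect to $\ln u$. We may differentiate $h$ under the integral sign because $\int w|h'|<\infty$. Therefore
\[
\dot P\ge(1-Ks)P-\int_{\omega(u)}^\infty w|h'|\phi_wG_w\,dw\ge\bigl(\tfrac34-Ks\bigr)P-C\theta .
\]
The last step uses $w|h'|\le h/4$ for $w\le2\hat u$, and $\phi_wG_w\le2\theta$ for $w>2\hat u$.

The point $r^*$ solves $Y(u,r^*)=1/\beta(0)\le1$. We have $u\,\partial_uY\ge-KsY$ and $\partial_rY\ge\theta/(2(1-r)^2)$. So $r^*$ is differentiable, with $\dot r^*\le2Ks(1-r^*)^2/\theta$. Hence $Q$ is differentiable, and its moving endpoint contributes at most $Cs$ to $\dot Q$. Splitting the integral at $2\hat u$ as before gives $\dot Q\le Q/4+C\theta+Cs$.

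At a zero of $J$ we have $P=sQ$, and thus
\[
\dot J\ge\bigl(\tfrac12-Ks\bigr)sQ-C(\theta+s^2)>0,
\]
because $Q\ge1/C$ and $\theta=o(s)$. So $J$ cannot become negative after its first zero $u_0$. With \eqref{e:sign}, we get $J<0$ on $(0,u_0)$ and $J\ge0$ on $[u_0,1]$. In particular, $\beta=1$ on $[u_0,\infty)$.

\paragraph{Step 5: $J>0$ on $[1,\infty)$.}
By \eqref{e:heavy}, $h$ varies by a bounded factor on any subinterval of $[u,\infty)$ of length at most $4\sqrt u$.

Suppose first that $1\le u\le1/\theta$. By \eqref{e:Gb}, states with $t=w-u>4\sqrt u$ have $G_w(u)>s$, so dropping them only lowers $J$. The remaining states contribute at most $Ch(u)$ to $Q$. They contribute at least
\[
\frac{h(u)\theta u}{C}\int_{2\theta u}^{4\sqrt u}\frac{dt}t\ge\frac{h(u)\theta\ln(1/\theta)}{2C}
\]
to $P$. Since $\theta L/s\to\infty$, we get $J(u)>0$.

Suppose next that $u>1/\theta$. Write $\omega=\omega(u)$ and $\delta=\min\{\sqrt u,\theta u\}$. For $w=\omega+\delta/2$, \eqref{e:x} and \eqref{e:cut} give
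\[
x_w(u)\ge\frac{\theta u}2\Bigl(\frac1{\omega-u}-\frac1{w-u}\Bigr)\ge\frac{\delta}{8\theta u}.
\]
By \eqref{e:dens} and \eqref{e:cut}, $f_w\le4/(\theta u)$ above $u$. Hence $G_w(u)\ge\delta^2/(512\,\theta u)\ge1/512$. By monotonicity the same bound holds for all $w\ge\omega+\delta/2$. The weight $h(w)\phi_w(u)$ varies by a bounded factor on $[\omega,\omega+\delta]$. For small $s$, the upper half of this interval therefore outweighs the lower half, where $G_w(u)-s\ge-s$. Again $J(u)>0$.

\paragraph{Step 6: verification.}
Let $b=\beta^{-2}$. The expression \eqref{e:net} is zero on $(0,u_0]$ and nonnegative beyond $u_0$, where $b=1$. So consumers act optimally at every $u>0$. At the single point $u=0$, let them believe in a state with $G_w(0)=s$. Such a state exists by continuity and \eqref{e:Gb}.

By \eqref{e:demand} and \eqref{e:theta}, $d_w(0)=\theta$. Where $x_w>0$, we use $b'=2\alpha b$ and \eqref{e:dens} to get
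\[
d_w'=-b'x_w+2bf_w=\phi_w .
\]
Thus $(w-u)d_w(u)=\theta w$ on the support of $F_w$, which is an interval starting at $0$. Above the support $d_w$ is constant, so profit is lower. Firms act optimally, and (i)--(iii) follow from \eqref{e:dens}, \eqref{e:theta} and Step 4. \qed

\subsection{Proof of Proposition \ref{p:light}}

We may assume $\E w^2<\infty$, since otherwise \eqref{e:nec} is trivial. Fix an equilibrium without the Diamond outcome. The expected offer is positive, because consumers would not search if offers were almost surely $0$. Let $\Pi(w)$ be industry profit. Then $(w-z)d_w(z)\le\Pi(w)$ for all $z\ge0$, with equality at optimal offers, and $d_w\le2$.

\paragraph{Step 1: profits grow linearly.}
Suppose that $b\equiv1$, so that $d_w(u)=F_w([0,u])+F_w([0,u))$. A positive profit would require an atom at the lowest offer, and slightly outbidding this atom would be profitable. So profit is zero and $F_w$ is concentrated at $w$. Search is then useless, contradicting $b\equiv1$. Hence $b(y_0)<1$ for some $y_0$. Offering $y_0$ shows that
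\[
\Pi(w)\ge\kappa w\quad\text{for }w\ge2y_0,\qquad\text{where }\kappa=(1-b(y_0))/2 .
\]

\paragraph{Step 2: two bounds on the gain from search.}
Fix a state with $\Pi>0$ and omit the subscript $w$. For $u>y$, \eqref{e:demand} gives
\begin{equation}\label{e:diff}
d(u)-d(y)=b(y)X(y)-b(u)x(u)+\int_{(y,u)}b\,dF .
\end{equation}
Integrate over $u>y$ with respect to $F$. The last two terms cancel by Fubini's theorem, leaving $b(y)X(y)x(y)$. For optimal $u>y$,
\[
d(u)-d(y)\ge\frac\Pi{w-u}-\frac\Pi{w-y}\ge\frac{\Pi\,(u-y)}{w^2}.
\]
Consequently,
\begin{equation}\label{e:up}
G(y)\le b(y)x(y)\,w^2/\Pi\qquad\text{for every }y\ge0 .
\end{equation}
Next let $u$ be optimal and $z>u$. Optimality gives
\[
d(z)-d(u)\le \frac{(z-u)d(z)}{w-u}\le\frac{4(z-u)}\Pi,
\]
while \eqref{e:diff} gives $d(z)-d(u)\ge b(u)X(u)-x(z)$. So $x(z)\ge b(u)X(u)-4(z-u)/\Pi$. Integrating over $z$,
\begin{equation}\label{e:low}
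G(u)\ge b(u)^2X(u)^2\,\Pi/8\qquad\text{for every optimal }u .
\end{equation}

\paragraph{Step 3: consumers are willing to search at every offer.}
Suppose $b(y)=0$. Every state $w>y$ then has $\Pi(w)>0$, so by \eqref{e:up} no state has offers above $y$. At the offer $\max\{y-s/2,0\}$ search is unprofitable under any belief, so $b$ vanishes there too. Repeating the argument gives $b(0)=0$ and the Diamond outcome. Hence $b>0$ everywhere.

It follows that $\E[G_w(u)\mid u]\ge s$ almost surely, where $u$ is the first offer. Integrating over $\{u>y\}$ and using that $G_w$ is nonincreasing,
\begin{equation}\label{e:will}
\E[x_w(y)G_w(y)]\ge s\,\E x_w(y)\qquad\text{for all }y\ge0 .
\end{equation}
Define
\[
M(y)=\E G_w(y),\qquad g_w=(G_w-s/2)^+,\qquad \Phi(y)=\E[g_w(y)^2].
\]
Both $M$ and $\Phi$ are absolutely continuous and vanish at infinity. Almost everywhere, $M'=-\E x_w$ and $\Phi'=-2\E[x_wg_w]$. By \eqref{e:will}, $M\ge-sM'$, so $M(y)\ge M(0)e^{-y/s}>0$. By \eqref{e:will} again, $-\Phi'\ge-sM'$. Therefore
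\begin{equation}\label{e:PhiM}
\Phi\ge sM>0 .
\end{equation}

\paragraph{Step 4: comparing two states.}
Let $W\ge W_0=\max\{4y_0,s\}$. Take states $w_1\in(W/2,W]$ and $w>W/2$, and a point $z$ with $G_{w_1}(z)>0$. We claim that
\begin{equation}\label{e:comp}
x_w(z)\le 16\kappa^{-3/2}\sqrt W\,\frac{x_{w_1}(z)}{G_{w_1}(z)}\sqrt{G_w(z)} .
\end{equation}
Assume $x_w(z)>0$, and choose an offer $u>z$ that is optimal in state $w$ and has $X_w(u)\ge x_w(z)/2$. By \eqref{e:low} and Step 1,
\[
G_w(z)\ge(u-z)X_w(u)+G_w(u)\ge\frac{x_w(z)^2}4\Bigl[(u-z)+\frac{\kappa W b(u)^2}{16}\Bigr].
\]
Let $r=G_{w_1}(z)/x_{w_1}(z)\le W$. Applying \eqref{e:up} to state $w_1$ at $u$ gives $r\le(u-z)+b(u)W/\kappa$. So either $u-z\ge r/2\ge r^2/(2W)$ or $b(u)\ge\kappa r/(2W)$. In both cases the square bracket is at least $\kappa^3r^2/(64W)$, which proves \eqref{e:comp}.

\paragraph{Step 5: $\Phi$ decays slowly.}
Let $y(W)\le W$ be the smallest $y\ge0$ such that $G_w(y)\le s/2$ in all states $w\le W$. Suppose $W\ge W_0$ and $y(W/2)<y<y(W)$. Then some state $w_1\in(W/2,W]$ has $G_{w_1}(y)>s/2$. On $[y(W/2),y]$, only states $w>W/2$ have $g_w>0$. On this interval, \eqref{e:comp}, the Cauchy--Schwarz inequality and \eqref{e:PhiM} give
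\[
-\Phi'\le32\kappa^{-3/2}\sqrt W\,\frac{x_{w_1}}{G_{w_1}}\sqrt{\Phi M}
\le32\kappa^{-3/2}\sqrt{W/s}\;\frac{x_{w_1}}{G_{w_1}}\,\Phi .
\]
Since $x_{w_1}=-G_{w_1}'$, the integral of $x_{w_1}/G_{w_1}$ over the interval is at most $\ln(2W/s)$. Letting $y\uparrow y(W)$,
\[
\ln\Phi(y(W/2))-\ln\Phi(y(W))\le32\kappa^{-3/2}\sqrt{W/s}\,\ln(2W/s).
\]
This also holds trivially if $y(W/2)=y(W)$. Sum it over $W,W/2,W/4,\dots$ down to $W_0$, and use $\Phi(W_0)>0$. We obtain $\Phi(y(W))\ge\exp(-C\sqrt W\ln W)$ for large $W$. Since $\Phi(y(W))\le\E[w^2;w>W]$, this proves \eqref{e:nec}.

If $\E e^{w^\gamma}<\infty$, then $\E[w^2;w>W]=O(W^2e^{-W^\gamma})$. For $\gamma>1/2$ this contradicts \eqref{e:nec}. \qed

\subsection{Proof of Proposition \ref{p:N}}

We take the states to be the values of $w$ that have positive probability, and write $F_w(u)$ for the probability of the offer $u\in\Gamma$.

\paragraph{Step 1: a constrained game.}
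For a history $\eta=(u_1,\dots,u_k)$ let $p(\eta)=\E\prod_iF_w(u_i)$. Define unnormalized values by $U(\eta)=p(\eta)\max\eta$ for $k=N$, and by
\[
U(\eta)=\max\Bigl\{p(\eta)\max\eta,\ \sum_{u\in\Gamma}U(\eta,u)-s\,p(\eta)\Bigr\}\qquad\text{for }k<N .
\]
The two terms are the values of stopping and of continuing. They are continuous in $(F_w)$ in the product topology, because offers $u\ge y$ contribute at most $\E[w;w\ge y]$ to the sum.

At each history with $k<N$, let the consumer choose a stopping probability to maximize the corresponding mixture of the two terms. Impose one constraint: the probability $a(u)$ of stopping at a first offer $u$ is at most $1/4$. In each state, let firms choose a distribution over their best replies in the finite set $\Gamma\cap[0,w]$. Their profits are polynomials in $F_w$ and finitely many stopping probabilities.

The strategy space is a countable product of simplices and intervals. The best-reply correspondence has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point, which we now fix.

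Consider one firm that offers $u\in\Gamma$ in state $w$ while its rivals follow $F_w$. We omit the subscript $w$ and use the following probabilities:
\begin{itemize}
\item $\nu$, that a given consumer visits the firm, an event that does not depend on $u$;
\item $D(u)$, that she buys from it;
\item $e(u)$, that she buys from it after fewer than $N$ visits;
\item $V(u)$, that she visits it and all rivals, visited or not, offer less than $u$.
\end{itemize}
Let $\pi$ be the firm's profit at the fixed point. Average demand is $1/N$, so $\pi\le w/N$. The constraint gives $\nu\ge7/(4N)$, and clearly
\begin{equation}\label{e:DV}
D(z)\ge V(z)\ge\nu-(N-1)X(z).
\end{equation}

The constraint never forces a consumer to stop. Whenever she stops early at a history of positive probability, her expected gain from one more visit is therefore at most $s$. Sum over the histories whose best offer is at least $y$, which occur only if $w\ge y$. This gives
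\begin{equation}\label{e:regret}
\E R_w(y)\le s\Pr(w\ge y),\qquad\text{where }R_w(y)=N\sum_{u\ge y}F(u)e(u)G(u).
\end{equation}

\paragraph{Step 2: the key inequality.}
We claim that every $u$ in the support of $F$ satisfies
\begin{equation}\label{e:key}
e(u)G(u)\ge\frac{X(u)^2\,(w-u)\,(D(u)-V(u))}{64N^3}-2\Delta .
\end{equation}
We may assume $u<w$. For every $z>u$ in $\Gamma$ we have $(w-z)D(z)\le(w-u)D(u)$, and hence
\begin{equation}\label{e:opt}
D(z)-D(u)\le\frac{z-u}{w-u}.
\end{equation}

With probability at least $3X(u)/(4N)$, the consumer visits the firm first, continues, and next sees an offer of at least $u$. The firm then loses her at least half of the time. So $D(u)\le\nu-3X(u)/(8N)$. By \eqref{e:DV} and \eqref{e:opt}, $X(z)\ge X(u)/(4N^2)$ for all $z\in\Gamma$ with $0<z-u\le(w-u)X(u)/(8N)$. Thus
\begin{equation}\label{e:GN}
G(u)=\Delta\sum_{z>u}X(z)\ge\frac{(w-u)X(u)^2}{32N^3}-\Delta .
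\end{equation}

A consumer who visits every firm buys only at the best offer, and a tied firm wins at most half of the time. Hence $D(u)\le e(u)+\frac12V(u)+\frac12V(u+\Delta)$. By \eqref{e:DV} and \eqref{e:opt}, $V(u+\Delta)\le D(u)+\Delta/(w-u)$. Together these give
\[
2(w-u)e(u)\ge(w-u)(D(u)-V(u))-\Delta .
\]
Multiplying \eqref{e:GN} by $e(u)\le1$ now yields \eqref{e:key}.

\paragraph{Step 3: the constraint is slack.}
Fix $y\in\Gamma$ and a state $w>0$ with $w\ge3y$. Then $D(y)\le\pi/(w-y)\le3/(2N)$, so \eqref{e:DV} gives
\begin{equation}\label{e:x0}
X(y)\ge x_0:=1/(4N^2).
\end{equation}
Suppose $a=a(y)>0$. Offering $y$ shows that $\pi\ge2aw/(3N)$. First visitors who stop at $y$ buy even when some rival offers at least $y$, so $D(y)\ge V(y)+ax_0/N$.

Let $\xi=ax_0/(2N^2)$, and consider the offers $u\ge y$ in the support with $X(y)-X(u)\le\xi$. Their total probability is at least $\xi$. For each of them, optimality gives $D(u)\ge D(y)$, and a union bound gives $V(u)\le V(y)+(N-1)\xi$. So
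\[
D(u)-V(u)\ge\frac{ax_0}{2N},\qquad X(u)\ge\frac{x_0}2,\qquad w-u\ge\pi\ge\frac{2aw}{3N}.
\]
By \eqref{e:key}, $R_w(y)\ge k_Na^3w-2N\Delta$ for a constant $k_N>0$ that depends only on $N$. Take expectations over $\{w\ge3y\}$, and use \eqref{e:power}, \eqref{e:regret} and $\Delta<s$:
\[
k_Na^3m\Pr(w\ge y)\le(2N+1)\,s\Pr(w\ge y).
\]
Condition \eqref{e:power} forces the prior to be unbounded, so $\Pr(w\ge y)>0$. Therefore $a(y)\le Cs^{1/3}$ for every $y$. For small $s$ this is below $1/4$. The constraint is then slack, and consumers act optimally at every history with $p(\eta)>0$.

\paragraph{Step 4: profits.}
Fix a state with $\pi>0$, and let $\zeta=\pi/(2w)\le1/4$. The offers in the support with $1-X(u)\le\zeta$ have total probability at least $\zeta$. Each of them has $X(u)\ge1/2$ and $V(u)\le\zeta$, so that
\[
(w-u)(D(u)-V(u))\ge\pi-w\zeta=\pi/2 .
\]
By \eqref{e:key}, $R_w(0)\ge\pi^2/(1024N^2w)-2N\Delta$. By \eqref{e:regret}, $\E[\pi^2/w;\,w>0]\le Cs$. The Cauchy--Schwarz inequality gives $\E\pi\le\sqrt{C\mu s}$, which is (ii).

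\paragraph{Step 5: histories off the path.}
By \eqref{e:x0}, $G_w(y)\to\infty$ as $w\to\infty$ for each fixed $y$. At the first history with $p(\eta)=0$, let the consumer become certain of a state $w$ with $G_w(\max\eta)>s$. She keeps this belief until she sees an offer outside the support of $F_w$, and then chooses a new state in the same way. She continues exactly when $G_w$ at her best offer exceeds $s$. This is the optimal rule for a known distribution and free recall.

This change does not affect play on the path. If a single firm deviates, any history with $p(\eta)=0$ contains its offer. After such a history the consumer stops early only at a strictly better offer. The deviator therefore sells only if its offer is the best in the market, and it shares the sale with all tied firms. Under any search rule, a firm that has been visited sells at least that often. So no deviation has become more profitable, and we have an equilibrium. An off-path first offer is always followed by search, so (i) follows from Step 3. \qed

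\end{document}
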